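# The Evaluation Complexity of Quadratic Envelope Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations are needed to minimize a function on $\mathbb R^n$ that is known only to lie between two quadratics with a common center and curvature ratio $\kappa$. No convexity or continuity is assumed. For scalar envelopes, locating the global minimizer to accuracy $\varepsilon$ takes
$$\Lambda^n\log(1/\varepsilon),\qquad \Lambda=\frac{\kappa+1}{2\sqrt\kappa},$$
evaluations, up to a factor polynomial in $n$ and $\log\kappa$. For envelopes in an unknown orthogonal frame, the exact exponential factor is $\kappa^{n/2}$. Consequently, polynomially many evaluations suffice precisely when $\kappa-1=\mathcal O(\sqrt{\log n/n})$ for scalar and diagonal envelopes, and precisely when $\kappa-1=\mathcal O(\log n/n)$ for rotated envelopes. When the optimal value is known, the frame is paid for only once, and the complexity is $\kappa^{n/2}+\Lambda^n\log(1/\varepsilon)$ up to polynomial factors. This additive bound fails when the optimal value is unknown. All upper bounds are deterministic. All lower bounds hold for randomized methods that receive every derivative of a $C^\infty$ objective.

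## 1 Introduction

When derivatives are unavailable and evaluations are expensive, an optimization method is judged by how much it can infer from few function values. Model-based methods usually fit one surrogate to these values and rely on its local accuracy [1].

Demirci, Sabug, Fasel and Kerrigan [2] proposed a different principle. Their method QULES encloses the sampled values between two quadratics with a common center, reduces the gap between the curvatures, and evaluates the objective at that center. The envelopes may be scalar, diagonal, or, in the variant QULES-R, diagonal in a learned frame. They prove first-order stationarity under an assumed bound on the computed upper curvature. Their analysis leaves open how much a given curvature gap reveals about the minimizer, and what it costs not to know the frame. We answer these questions for objectives that have a globally valid envelope pair.

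With scalar envelopes, this is the class of functions with two-sided quadratic growth [3], which models funnel-shaped landscapes with many local minima. Luo, Xu and Rabitz [4] prove global linear convergence on this class by weighted Gaussian sampling. The sample size certified by their Lemmas 3.2 and 3.4 is at least of order $(2\kappa)^{n/2}$ per iteration, which is exponential even as $\kappa\to1$. Linear convergence has also been studied for Gaussian smoothing [5] and for search on shrinking grids [6]. These works give no matching lower bounds.

Lower bounds are known for convex functions observed with adversarial errors. Singer and Vondrák [7] treat absolute and relative errors, and Risteski and Li [8] identify the tolerable absolute error up to logarithmic factors. Moran and Nesterova [9] study the limiting accuracy of locating a point from approximate distances. To our knowledge, the exponential growth rate of the complexity has not been determined for any envelope family.

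We determine this rate for scalar and rotated envelopes and every $\kappa>1$. For $\kappa=2$, the two rates are approximately $1.061^n$ and $1.414^n$. For $\kappa=1+n^{-1/2}$, scalar envelopes need $\mathcal O(n^2\log n\log(1/\varepsilon))$ evaluations, whereas rotated envelopes need $e^{\Omega(\sqrt n)}$.

Our scalar method follows the elimination principle of generalized binary search [10]. Its sharp rate comes from a new geometric alternative, proved with the isodiametric inequality. Our rotated method uses a rank-one update of the kind found in ellipsoidal rounding [11] and covariance adaptation [12]. The lower bounds use the familiar device of hiding the minimizer behind a reference function, as in [7, 8], with distributions chosen to match the upper bounds.

**Contributions.**

- For scalar envelopes, we prove upper and lower bounds proportional to $\Lambda^n\log(1/\varepsilon)$ that differ by a factor $\mathcal O(n^2\log^2(2n\kappa))$. The upper bound uses only comparisons of values (Theorem 1).
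- For rotated envelopes, we prove that the exponential factor is $\kappa^{n/2}$, and attain it with $\mathcal O(n^2)$ arithmetic operations per evaluation (Theorem 2).
- We locate the threshold for polynomial complexity in all three envelope families (Corollary 2).
- We show that an unknown frame adds a cost independent of $\varepsilon$ if the optimal value is known, and that this hypothesis is needed (Theorem 3 and Proposition 4).

## 2 Problem setting and notation

Let $n\ge2$, $\kappa>1$ and $\chi\ge1$. Write $\|x\|_H^2=x^\top Hx$, and let $B(m,\rho)$ be a closed Euclidean ball. We consider functions $f:\mathbb R^n\to\mathbb R$ such that
$$f_\star+\|x-x_\star\|_H^2\le f(x)\le f_\star+\kappa\|x-x_\star\|_H^2\qquad\text{for all }x,\tag{1}$$
where $\|x_\star\|\le1$ and $I\preceq H\preceq\chi I$. An algorithm knows $n,\kappa,\chi$, but not $x_\star,f_\star,H$. The envelopes are *scalar* if $H$ is a multiple of $I$, *diagonal* if $H$ is diagonal, and *rotated* if $H$ is otherwise unrestricted.

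Fix an accuracy $0<\varepsilon\le1/(2n\kappa)$. For each family, consider the least evaluation budget with which a randomized algorithm, for every admissible $f$, returns a point within $\varepsilon$ of $x_\star$ with probability at least $1/2$. We denote these budgets by $N_{\rm sc}$, $N_{\rm diag}$ and $N_{\rm rot}$. We write $N^0_{\rm rot}$ for the rotated family with $f_\star=0$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. Set
$$s=\frac{\kappa-1}{\kappa+1},\qquad \Lambda=\Lambda(\kappa)=\frac{\kappa+1}{2\sqrt\kappa},\qquad L=\log(2n\kappa),\qquad d=n+1.$$
Then $L\le\log(1/\varepsilon)$, and
$$\kappa=\frac{1+s}{1-s},\qquad 1-s^2=\Lambda^{-2},\qquad \Lambda\le\sqrt\kappa,\qquad \Lambda(t\kappa)\le\sqrt t\,\Lambda(\kappa)\quad(t\ge1).\tag{2}$$

A point $y$ is a *feasible center* for a sample set $X$, in the metric $G\succ0$ and with ratio $\kappa$, if there are $b\in\mathbb R$ and $h>0$ with
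$$b+h\|x-y\|_G^2\le f(x)\le b+\kappa h\|x-y\|_G^2\qquad(x\in X).$$
These are the envelope constraints of [2] with a bounded curvature ratio. The default metric is $G=I$.

For $x\in\mathbb R^n$, put $\bar x=(1,x)\in\mathbb R^d$, with coordinates indexed from $0$. If $u$ is uniform on the unit sphere of $\mathbb R^{k+1}$ and $v\ne0$ is fixed, then $\sin^2\angle(u,v)$ has the $\mathrm{Beta}(k/2,1/2)$ law. Its distribution function at $\sigma\in(0,1]$ is
$$\frac{\sigma^{k/2}}{\mathrm B(k/2,1/2)}\int_0^1 w^{k/2-1}(1-\sigma w)^{-1/2}\,dw.$$
Replacing $\sigma$ in the integrand by $0$ and by $1$ gives
$$c\,k^{-1/2}\sigma^{k/2}\le\Pr\{\sin^2\angle(u,v)\le\sigma\}\le\sigma^{k/2}.\tag{3}$$
The upper bound is trivial for $\sigma>1$.

We use two classical results. The *isodiametric inequality* [13] states that a compact set of diameter at most $2R$ has volume at most that of a ball of radius $R$. *Grünbaum's theorem* [14] states that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

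## 3 Envelope search algorithms

### 3.1 Scalar envelopes

The first method maintains a finite set of candidate centers. Given two sufficiently separated balls, one comparison rules out one of them.

**Proposition 1.** *Let $m_+\ne m_-$, and let $y$ be a feasible center for the two points*
$$a_\pm=\tfrac12(m_++m_-)\pm\tfrac s2(m_+-m_-).\tag{4}$$
*If $\|y-m_+\|<\|m_+-m_-\|/(2\Lambda)$, then $f(a_+)<f(a_-)$. The same holds with the signs exchanged.*

*Proof.* Translate so that $m_\pm=\pm v$. Since $(\kappa+1)s=\kappa-1$,
$$\kappa\|y-sv\|^2-\|y+sv\|^2=(\kappa-1)\bigl(\|y-v\|^2-\Lambda^{-2}\|v\|^2\bigr)<0.$$
Thus the upper envelope at $a_+$ is below the lower envelope at $a_-$. ∎

To make progress whichever way the comparison turns out, both balls must contain many candidates. Define
$$\rho_0=\frac1{4n\kappa^{3/2}},\qquad T=\lceil2n\log(4n/\rho_0)\rceil,\qquad \delta=\frac1{50\,T\Lambda^n}.$$
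For a finite nonempty set $S\subset B(0,1)$, call a ball *heavy* if it contains at least $\delta|S|$ points of $S$.

**Proposition 2.** *For every such $S$, at least one of the following holds.*

1. *Some ball of radius $\rho_0$ is heavy.*
2. *For some $\rho\ge\rho_0$, there are heavy balls $B(m_\pm,\rho)$ with $\|m_+-m_-\|>2(1+1/n)\Lambda\rho$.*

*Proof.* Suppose both fail, and let $v_n$ be the volume of the unit ball. For $\rho\ge\rho_0$, the compact set $A_\rho=\{m:B(m,\rho)\text{ is heavy}\}$ has diameter at most $2(1+1/n)\Lambda\rho$. By the isodiametric inequality,
$$\operatorname{vol}A_\rho\le e\,v_n\Lambda^n\rho^n.\tag{5}$$

Let $Y$ be uniform on $S$, and let $U$ be independent and uniform on $B(0,1)$. For $0\le j\le T$, set
$$\rho_j=(1+1/n)^j\rho_0,\qquad X_j=Y+\rho_jU,\qquad B_j=B(X_j,\rho_j).$$
The ball $B_0$ is never heavy. Since $\rho_T\ge4n$, the ball $B_T$ contains $B(0,1)$ whenever $\|U\|\le1-1/(2n)$. This event has probability at least $1/2$. On it, there is an index $j<T$ such that $B_{j+1}$ is heavy and $B_j$ is not. Call this latter event $E_j$.

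The density of $X_j$ at $m$ is
$$\frac{|S\cap B(m,\rho_j)|}{|S|\,v_n\rho_j^n}.$$
On $E_j$, the point $X_j$ therefore lies where this density is below $\delta/(v_n\rho_j^n)$. It also lies in $A_{(1+2/n)\rho_j}$, because $B_{j+1}\subset B(X_j,(1+2/n)\rho_j)$. Hence (5) gives $\Pr(E_j)\le e^3\delta\Lambda^n$. Summing over $j$ yields $1/2\le e^3/50$, a contradiction. ∎

Proposition 2 shows that every step of the following procedure can be carried out. Selecting the balls requires no evaluations.

**Algorithm 1 (one stage of scalar search).**

1. Choose a $(\rho_0/n)$-net $S\subset B(0,1)$ of the unit ball with $|S|\le(3n/\rho_0)^n$.
2. While $S\neq\emptyset$:
   - (a) If some $B(m,\rho_0)$ is heavy, evaluate $f(m)$ and delete the points of this ball from $S$.
   - (b) Otherwise, take the balls in Proposition 2(2) and evaluate $f$ at the points (4). Delete the points of $B(m_+,\rho)$ if $f(a_+)\ge f(a_-)$, and those of $B(m_-,\rho)$ otherwise.
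3. Return an evaluated point of least value.

### 3.2 Rotated envelopes

The second method evaluates affine images of a fixed finite pattern $Z\subset\mathbb R^n$. Let $\eta=1/(4d)$, and let $\mathcal A$ be the set of singular positive semidefinite $d\times d$ matrices of trace at most $d$. We impose the geometry condition
$$\min_{z\in Z}\frac{\kappa\,\bar z^\top A\bar z}{\|\bar z\|^2}\le1-2\eta\qquad\text{for every }A\in\mathcal A.\tag{6}$$

**Proposition 3.** *There is a pattern satisfying (6) with $|Z|\le Cn^{7/2}L\kappa^{n/2}$.*

*Proof.* Fix $A\in\mathcal A$ and a unit vector $v\in\ker A$. Write a uniform unit vector of $\mathbb R^d$ as $u=tv+\sqrt{1-t^2}\,w$, where $w$ is uniform on the unit sphere of $v^\perp$ and independent of $t$. Then $u^\top Au=(1-t^2)w^\top Aw$ and $\mathbb E\,w^\top Aw\le1+1/n$.

By Markov's inequality, $w^\top Aw\le(1+1/n)^2$ with probability at least $1/d$. Applying (3) with $\sigma=(1-3\eta)/(\kappa(1+1/n)^2)$ gives
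$$\Pr\{\kappa u^\top Au\le1-3\eta\}\ge p:=c\,n^{-3/2}\kappa^{-n/2}.$$

In the Frobenius norm, $\mathcal A$ lies in a ball of radius $d$. It therefore contains an $(\eta/\kappa)$-net with at most $(1+8d^2\kappa)^{d^2}$ elements. Draw $\lceil p^{-1}(d^2\log(1+8d^2\kappa)+n)\rceil$ independent vectors $u$. With probability at least $1-e^{-n}$, each net element $A$ satisfies $\kappa u^\top Au\le1-3\eta$ for one of them. Passing from the net to $\mathcal A$ adds at most $\eta$. Almost surely $u_0\ne0$, so the points $z$ defined by $\bar z=u/u_0$ satisfy (6). ∎

The method maintains a lower bound $b$ on $f_\star$ and a positive definite $d\times d$ matrix $P$. We write the Cholesky factorization of $P$ as
$$P=WW^\top,\qquad W=\omega^{-1/2}\begin{pmatrix}1&0\\ m&D\end{pmatrix},\tag{7}$$
and define the quadratic $M(x)=\bar x^\top P^{-1}\bar x$. For $x=m+Dz$,
$$\bar x=\sqrt\omega\,W\bar z,\qquad M(x)=\omega\|\bar z\|^2\ge\omega.\tag{8}$$

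**Algorithm 2 (rotated search).**

1. Set $\gamma=1/(8d^2)$, $b=f(0)-\kappa\chi$ and $P=I/(\kappa\chi)$.
2. Obtain $\omega,m,D$ from (7). If $d\omega\le\varepsilon^2$, return $m$.
3. Evaluate $f$ at $x=m+Dz$ for all $z\in Z$.
4. If one of these points satisfies $f(x)-b\le(1-\eta)M(x)$, declare a *success* and use that point to set
$$P\leftarrow(1-\gamma)P+\frac{\gamma d}{(1-\eta)M(x)}\,\bar x\bar x^\top.$$
Otherwise, declare a *failure* and set $b\leftarrow b+\eta\omega$.
5. Go to step 2.

## 4 Theoretical analysis

We treat scalar and diagonal envelopes first, then rotated envelopes, and finally combine the two algorithms. Each lower bound uses a random objective. By conditioning on the algorithm's random seed, it suffices to bound the success probability of deterministic algorithms.

### 4.1 Evaluation complexity for scalar envelopes

The sample set built by Algorithm 1 confines all feasible centers to a small ball. We state this for an arbitrary function, since we will later run the method in a metric that may be wrong.

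**Lemma 1.** *Let $G\succ0$, $z\in\mathbb R^n$ and $R>r>0$. For any function $f$, repeated stages of Algorithm 1 use at most*
$$Cn^2L\bigl(L+\log(R/r)\bigr)\Lambda^n$$
*evaluations and return an evaluated point $\hat x$ with the following property. If $y$ is a feasible center in the metric $G$ for all evaluated points, and $\|y-z\|_G\le R$, then $\|\hat x-y\|_G\le r$.*

*Proof.* After an affine change of variables, $G=I$, $z=0$ and $R=1$. Each iteration deletes at least a fraction $\delta$ of $S$. One stage therefore has at most $1+\delta^{-1}n\log(3n/\rho_0)\le Cn^2L^2\Lambda^n$ iterations, each with at most two evaluations.

Let $y'$ be a point of the initial net within $\rho_0/n$ of $y$. If $y'\in B(m_+,\rho)$ in step (b), then
$$\|y-m_+\|\le(1+1/n)\rho<\frac{\|m_+-m_-\|}{2\Lambda}.$$
By Proposition 1, this ball is not deleted. The same argument applies to $m_-$.

Thus $y'$ is deleted in step (a), at an evaluated point within $2\rho_0$ of $y$. The output has no larger value, so the envelope inequalities place it within $2\sqrt\kappa\rho_0=e^{-L}$ of $y$. Recenter at the output, rescale, and repeat for a total of $\lceil\log(R/r)/L\rceil$ stages. ∎

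For the lower bound, we show that a random point of the unit ball has a predictable distance from every query point.

**Lemma 2.** *Let $\theta$ be uniform on $B(0,1)$. For every $x\in\mathbb R^n$ and $a\in(0,1)$,*
$$\Pr\left\{\left|\frac{\|x-\theta\|^2}{1+\|x\|^2}-1\right|\ge a\right\}\le2(1-a^2)^{n/2}.$$

*Proof.* Let $t$ be the quantity inside the absolute value. For $|\lambda|<1$, the bound $\|\theta\|\le1$ gives
$$\begin{aligned}\|\theta-\lambda x\|^2&=\lambda\|x-\theta\|^2+(1-\lambda)\|\theta\|^2-\lambda(1-\lambda)\|x\|^2\\&\le1-\lambda^2+\lambda(t+\lambda)(1+\|x\|^2).\end{aligned}$$
If $|t|\ge a$, the choice $\lambda=-a\operatorname{sign}t$ makes the last term nonpositive. Hence $\theta$ lies in one of the two balls $B(\pm ax,\sqrt{1-a^2})$. ∎

**Theorem 1.** *We have*
$$N_{\rm sc}\le Cn^2L\,\Lambda^n\log(1/\varepsilon).$$
*If $\Lambda^n\ge32$, then also*
$$N_{\rm sc}\ge cL^{-1}\Lambda^n\log(1/\varepsilon).$$
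*The lower bound holds even if $H=I$, $f_\star=0$, $f\in C^\infty$, and each evaluation returns all derivatives.*

*Proof.* The upper bound is Lemma 1 with $y=x_\star$. For the lower bound, we apply Lemma 2 at a sequence of scales.

*Construction.* Put $r=1/(18n\kappa)$ and $r_j=r^j/2$. Let $J$ be the largest integer with $\varepsilon\le r_{J-1}/(2\sqrt\kappa)$. Then $J\ge1$ and $J\ge c\log(1/\varepsilon)/L$. Draw $\theta_0,\dots,\theta_{J-1}$ independently and uniformly from $B(0,1)$, and define
$$y_j=\sum_{i<j}r_i\theta_i,\qquad x_\star=y_J,\qquad q(x)=\|x-x_\star\|^2,$$
$$\ell_j(x)=\|x-y_j\|^2+r_j^2,\qquad t_j(x)=\frac{\|x-y_{j+1}\|^2}{\ell_j(x)}-1.$$
We have $\|x_\star\|\le1$, $\|x_\star-y_{j+1}\|\le2rr_j$ and $\|x-y_{j+1}\|\le\sqrt{2\ell_j(x)}$. Consequently,
$$|q/\ell_j-1-t_j|\le4\sqrt2\,r+4r^2\le8r.\tag{9}$$

Since $(1-s^2)^{n/2}\le1/32$, Bernoulli's inequality gives $s\ge n^{-1/2}$, so $a:=s-9r>0$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that is $0$ for $|t|\le a$ and $1$ for $|t|\ge a+r$. Set
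$$f_J=q,\qquad f_j=(1-\psi(t_j))(1+s)\ell_j+\psi(t_j)f_{j+1},\qquad f=f_0.$$
Wherever $\psi(t_j)<1$, (9) gives $|q/\ell_j-1|\le s$, and hence $q\le(1+s)\ell_j\le\kappa q$. Backward induction shows that the smooth function $f$ satisfies $q\le f\le\kappa q$.

*Revealing sets.* Let $V_j=\{x:|t_j(x)|\ge a\}$. On the open complement of $V_j$, the function $f$ is given by a formula involving only $\theta_0,\dots,\theta_{j-1}$. By (2),
$$1-a^2\le\Lambda^{-2}+18r\le(1+1/n)\Lambda^{-2}.$$
For each fixed $x$, Lemma 2 therefore gives
$$\Pr\{x\in V_j\mid\theta_0,\dots,\theta_{j-1}\}\le4\Lambda^{-n}.\tag{10}$$
A point $\hat x$ within $\varepsilon$ of $x_\star$ belongs to every $V_j$. Indeed, $\|\hat x-y_{j+1}\|\le\varepsilon+2rr_j\le r_j/\sqrt\kappa$, so $t_j(\hat x)\le1/\kappa-1\le-s$.

*Counting.* Treat the output as one additional query, and keep a level $j$ that starts at $0$. Test each query $x$ against the current $V_j$. If $x\notin V_j$, record a *miss* at level $j$ and proceed to the next query. If $x\in V_j$, increase the level and test the same point again. Stop testing at level $J$.

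Condition on $\theta_0,\dots,\theta_{j-1}$. The points tested at level $j$, up to and including the first one in $V_j$, then follow a fixed sequence. Put $k=\lfloor\Lambda^n/32\rfloor$. By (10), level $j$ is passed with fewer than $k$ misses with probability at most $4k\Lambda^{-n}\le1/8$. By Markov's inequality, this happens at $J/2$ or more levels with probability at most $1/4$.

A correct output passes all remaining levels, and each evaluation causes at most one miss. An algorithm with fewer than $Jk/2$ evaluations thus succeeds with probability at most $1/4$. Since $k\ge\Lambda^n/64$, the result follows. ∎

Diagonal curvatures can be estimated within a factor of about $\kappa$ from $n+1$ evaluations. This reduces the diagonal family to the scalar one.

**Corollary 1.** *We have $N_{\rm sc}\le N_{\rm diag}\le Cn^2L\,\Lambda(\kappa^2)^n\log(\chi/\varepsilon)$.*

*Proof.* The first inequality follows from inclusion of the families. For the second, take $t=12n\kappa\chi$ and $g_j=(f(te_j)-f(0))/t^2$. Expanding (1) gives
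$$(1-2/t)H_{jj}-\kappa\chi/t^2\le g_j\le\kappa(1+2/t)H_{jj}+\kappa\chi/t^2.$$
Thus $G=\operatorname{diag}(g_j)$ satisfies $(1-\frac1{4n})H\preceq G\preceq(1+\frac1{4n})\kappa H$. In this metric, $x_\star$ is a feasible center with ratio $(1+1/n)\kappa^2$. Apply Lemma 1 with that ratio, $z=0$, $R=\sqrt{2\kappa\chi}$ and $r=\varepsilon/2$, and use (2). ∎

### 4.2 Extension to rotated envelopes

The analysis of Algorithm 2 rests on a trace bound. For $w=(w_0,w')\in\mathbb R^d$, define symmetric matrices $Q$ and $Q_b$ by
$$w^\top Qw=\|w'-w_0x_\star\|_H^2,\qquad Q_b=Q+(f_\star-b)e_0e_0^\top.$$
Then $Q$ is singular and positive semidefinite, and $\bar x^\top Q_b\bar x\le f(x)-b$.

**Lemma 3.** *Throughout Algorithm 2, $b\le f_\star$ and $\operatorname{tr}(Q_bP)\le d$. The trace bound is equivalent to*
$$(f_\star-b)+\|m-x_\star\|_H^2+\operatorname{tr}(D^\top HD)\le d\omega.\tag{11}$$

*Proof.* The equivalence follows by summing $w^\top Q_bw$ over the columns $w$ of $W$.

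Initially, $f(0)\le f_\star+\kappa\chi$ gives $b\le f_\star$. Also $\operatorname{tr}Q_b\le f(0)-b+\operatorname{tr}H\le d\kappa\chi$, which gives the trace bound.

At a success, $\bar x^\top Q_b\bar x\le(1-\eta)M(x)$. The new trace is therefore at most $(1-\gamma)d+\gamma d=d$.

At a failure, apply (6) to $A=W^\top QW$. This matrix belongs to $\mathcal A$ because $\operatorname{tr}A\le\operatorname{tr}(Q_bP)\le d$. By (8), some evaluated point satisfies $\kappa\|x-x_\star\|_H^2\le(1-2\eta)M(x)$. Hence
$$(1-\eta)M(x)<f(x)-b\le f_\star-b+(1-2\eta)M(x),$$
so $f_\star-b>\eta M(x)\ge\eta\omega$. The updated $b$ remains below $f_\star$, and the trace decreases. ∎

The matching lower bound places the minimizer at the end of a valley of low curvature.

**Lemma 4.** *For $\theta\in\mathbb R^n$, let*
$$H_\theta=I-\frac{\theta\theta^\top}{1+\|\theta\|^2},\qquad \sigma=\frac{1+1/n}{\kappa},\qquad V_\theta=\{x:\sin^2\angle(\bar x,\bar\theta)\le\sigma\}.$$
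*Then $B(\theta,\kappa^{-1/2})\subset V_\theta$. Moreover, there is $\varphi_\theta\in C^\infty$ that equals $1+\|x\|^2$ outside $V_\theta$ and satisfies*
$$\|x-\theta\|_{H_\theta}^2\le\varphi_\theta(x)\le\kappa\|x-\theta\|_{H_\theta}^2\qquad\text{for all }x.$$

*Proof.* Put $\ell(x)=1+\|x\|^2$. The quantity $q(x)=\|x-\theta\|^2_{H_\theta}$ is the squared distance from $\bar x$ to the line spanned by $\bar\theta$. Thus $q/\ell=\sin^2\angle(\bar x,\bar\theta)$. The inclusion follows from $q/\ell\le\|x-\theta\|^2$.

Take a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/\kappa]$ and to $0$ on $[\sigma,\infty)$. Set $\varphi_\theta=\psi(q/\ell)q+(1-\psi(q/\ell))\ell$. Wherever $\psi(q/\ell)<1$, we have $q\le\ell\le\kappa q$, which proves the envelope bounds. ∎

**Theorem 2.** *We have*
$$N_{\rm rot}\le Cn^7L\,\kappa^{n/2}\log(\chi/\varepsilon).$$
*If $\chi\ge2(n+1)$, then also*
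$$N_{\rm rot}\ge N^0_{\rm rot}\ge\kappa^{n/2}/40-1.$$
*Given its pattern, Algorithm 2 attains the upper bound with $\mathcal O(n^2)$ arithmetic operations per evaluation. The lower bound holds even if $f\in C^\infty$ and each evaluation returns all derivatives.*

*Proof.* By (11), the output of Algorithm 2 satisfies $\|m-x_\star\|^2\le d\omega\le\varepsilon^2$. We count the iterations before termination, all of which have $\omega>\varepsilon^2/d$.

By the matrix determinant lemma, a success multiplies $\det P$ by
$$(1-\gamma)^n\Bigl(1-\gamma+\frac{\gamma d}{1-\eta}\Bigr)\ge(1-\gamma)^n\bigl(1+\gamma(n+\tfrac14)\bigr).$$
Since $\log(1-\gamma)\ge-\gamma-\gamma^2$ and $\log(1+t)\ge t-t^2/2$ for $t\ge0$, the logarithm of this factor is at least $\gamma/4-\gamma^2d^2=1/(64d^2)$. On the other hand, (11), $H\succeq I$ and the arithmetic–geometric mean inequality give
$$\det P=\omega^{-d}\det(D^\top D)\le\omega^{-d}(d\omega/n)^n\le e/\omega<ed/\varepsilon^2.$$
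Initially $\det P=(\kappa\chi)^{-d}$, so there are at most $Cn^3\log(\chi/\varepsilon)$ successes.

At a failure, Lemma 3 and its proof give $\eta\varepsilon^2/d<f_\star-b\le d\omega$. The update multiplies $f_\star-b$ by at most $1-\eta/d$. Initially $f_\star-b\le\kappa\chi$, so there are at most $Cn^2\log(\chi/\varepsilon)$ failures.

Multiplying the iteration count by $|Z|$ proves the upper bound. Forming a trial point and updating the Cholesky factor each take $\mathcal O(n^2)$ operations.

For the lower bound, let $u$ be uniform on the unit sphere of $\mathbb R^d$. Since $\mathbb Eu_0^2=1/d$ and $\mathbb Eu_0^4\le3/d^2$, the Paley–Zygmund inequality gives $\Pr\{u_0^2\ge1/(2d)\}\ge1/12$. Condition on this event, and set
$$\bar\theta=u/u_0,\qquad f(x)=\varphi_\theta(\sqrt{2d}\,x).$$
The eigenvalues of $H_\theta$ are $1$ and $(1+\|\theta\|^2)^{-1}=u_0^2$. Hence $f$ satisfies (1) with $f_\star=0$, $H=2dH_\theta$ and $x_\star=\theta/\sqrt{2d}$. By (3), a fixed point belongs to $V_\theta$ with probability at most $12\sigma^{n/2}\le20\kappa^{-n/2}$.

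Run an algorithm with budget $N$ on the reference function $1+2d\|x\|^2$. This produces at most $N+1$ fixed points, including the output. If none lies in $V_\theta/\sqrt{2d}$, the run on $f$ is identical. Its output is then incorrect by Lemma 4, since $\sqrt{2d}\,\varepsilon\le\kappa^{-1/2}$. The success probability is therefore at most $20(N+1)\kappa^{-n/2}$. ∎

**Corollary 2.** *Let $\kappa,\chi,\varepsilon$ depend on $n$, with $\chi\ge2(n+1)$ and $\log(\chi/\varepsilon)$ polynomially bounded in $n$.*

1. *Each of $N_{\rm sc}$ and $N_{\rm diag}$ is polynomially bounded if and only if $\kappa-1=\mathcal O(\sqrt{\log n/n})$.*
2. *$N_{\rm rot}$ is polynomially bounded if and only if $\kappa-1=\mathcal O(\log n/n)$.*

*Proof.* We have $\Lambda(\kappa)=\cosh(\frac12\log\kappa)$. Thus $\log\Lambda(\kappa)$ and $\log\Lambda(\kappa^2)$ are both within constant factors of $\min\{\log^2\kappa,\log\kappa\}$. Apply Theorem 1, Corollary 1 and Theorem 2. ∎

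A positive definite quadratic with minimum zero, observed with adversarial relative error at most $s$, has an envelope pair of ratio $(1+s)/(1-s)$. Corollary 2 therefore also identifies the largest order of relative error under which such a quadratic can be minimized with polynomially many evaluations.

### 4.3 The cost of learning the frame

When $f_\star$ is known, one evaluation verifies whether a search has made progress. We can then run the cheaper scalar search in a guessed metric, and call Algorithm 2 only to correct the guess.

**Theorem 3.** *Let $L_\chi=\log(2n\kappa\chi)$. Then*
$$N^0_{\rm rot}\le Cn^9L_\chi^3\,\kappa^{n/2}+Cn^2L_\chi^2\,\Lambda^n\log(1/\varepsilon).$$
*If $\chi\ge2(n+1)$ and $\Lambda^n\ge32$, then also*
$$N^0_{\rm rot}\ge c\,\kappa^{n/2}+cL^{-1}\Lambda^n\log(1/\varepsilon).$$

*Proof.* The lower bound combines Theorems 1 and 2, whose hard instances have $f_\star=0$.

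For the upper bound, put $\zeta=1/n$. Maintain an incumbent $z$, initially $0$, and a convex body $\mathcal K$ of symmetric matrices, initially
$$\mathcal K_0=\{A:\tfrac12I\preceq A\preceq2\chi I\}.$$
At the start of a round, let $v=f(z)$, so that $\|z-x_\star\|^2\le v$. Return $z$ if $v\le\varepsilon^2$. Otherwise, let $G$ be the centroid of $\mathcal K$. Apply Lemma 1 about $z$ in the metric $G$, with ratio $e^{6\zeta}\kappa$ and
$$R^2=2\chi v,\qquad r^2=\frac v{4\kappa\chi}.$$
By (2), this costs at most $Cn^2L_\chi^2\Lambda^n$ evaluations. Let $X$ be the set of points evaluated in this search.

*Successful rounds.* If some $x\in X$ has $f(x)\le v/2$, it becomes the incumbent and the round ends. Since $f(0)\le\kappa\chi$, this happens at most $C\log(\chi/\varepsilon)$ times.

*Unsuccessful rounds.* Otherwise, (1) gives
$$\|x-x_\star\|^2>\frac v{2\kappa\chi}\qquad(x\in X).\tag{12}$$
In particular, $\|\hat x-x_\star\|_G>r$, although $\|x_\star-z\|_G\le R$. By Lemma 1, $x_\star$ is not a feasible center for $X$ with the chosen metric and ratio. Thus some $x\in X$ satisfies
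$$f(x)\notin\bigl[e^{-3\zeta}\|x-x_\star\|_G^2,\ e^{3\zeta}\kappa\|x-x_\star\|_G^2\bigr].\tag{13}$$

To locate a violation, run Algorithm 2 with accuracy $1/(12n\kappa\chi)$ on $x\mapsto f(z+\sqrt v\,x)/v$, which satisfies (1) with the same $H$. This costs at most $Cn^7L_\chi^2\kappa^{n/2}$ evaluations. In the original coordinates, it yields $y$ with $\|y-x_\star\|\le\sqrt v/(12n\kappa\chi)$.

For every $A\in\mathcal K_0$ and $x\in X$, (12) now gives $\|y-x_\star\|_A\le\frac\zeta4\|x-x_\star\|_A$. Therefore
$$e^{-\zeta}\le\frac{\|x-y\|_A^2}{\|x-x_\star\|_A^2}\le e^{\zeta}.\tag{14}$$
By (13) and (14), there is $x\in X$ for which $p=x-y$ satisfies
$$f(x)<e^{-2\zeta}\|p\|_G^2\qquad\text{or}\qquad f(x)>e^{2\zeta}\kappa\|p\|_G^2.$$
These conditions involve only known quantities. Choose any such $x$.

In the first case, (1) and (14) with $A=H$ give $\|p\|_H^2<e^{-\zeta}\|p\|_G^2$. We then intersect $\mathcal K$ with $\{A:p^\top Ap\le p^\top Gp\}$. In the second case, they give $\|p\|_H^2>e^{\zeta}\|p\|_G^2$, and we use the opposite halfspace.

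*Number of cuts.* Every symmetric $A$ within spectral distance $\zeta/2$ of $H$ lies in $\mathcal K_0$ and satisfies $e^{-\zeta}H\preceq A\preceq e^\zeta H$. All these matrices therefore survive every cut. Since $\mathcal K_0$ is a spectral ball of radius less than $\chi$,
$$\operatorname{vol}\mathcal K\ge(2n\chi)^{-n(n+1)/2}\operatorname{vol}\mathcal K_0.$$
Each cut passes through the centroid. Grünbaum's theorem limits the number of unsuccessful rounds to $Cn^2L_\chi$. Summing the costs and using $\Lambda\le\sqrt\kappa$ proves the bound. ∎

If $f_\star$ is unknown, an apparent minimizer can conceal a better one at any scale, and each scale must be searched separately.

**Proposition 4.** *If $\kappa\ge4$ and $\chi\ge\kappa/2$, then*
$$N_{\rm rot}+1\ge cL^{-1}(\kappa-2)^{(n-1)/2}\log(1/\varepsilon).$$

*Proof.* Let $\theta$ be uniform on the sphere $1+\|\theta\|^2=\kappa/2$. Let $\alpha,\beta\in[0,\pi/2)$ be the angles that $\bar\theta$ and $\bar x$ make with $e_0$. Then $\cos^2\alpha=2/\kappa$ and $\sin^2\alpha=1-2/\kappa\ge2/\kappa$.

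If $x\in V_\theta$, then $\sin|\alpha-\beta|\le\sqrt\sigma\le\sqrt{3/(2\kappa)}$. Hence $\sin\beta$ and $\cos\beta$ are both at least $(\sqrt2-\sqrt{3/2})/\sqrt\kappa$, and
$$\frac1{6\sqrt\kappa}\le\|x\|=\tan\beta\le6\sqrt\kappa.\tag{15}$$
Projecting onto the last $n$ coordinates also gives $\sin^2\alpha\,\sin^2\angle(\theta,x)\le\sigma$. By (3), every fixed $x$ satisfies
$$\Pr\{x\in V_\theta\}\le2(\kappa-2)^{-(n-1)/2}.\tag{16}$$

Put $\lambda_j=\sqrt\kappa\,(40\kappa)^j$, and let $J$ be the number of integers $j\ge0$ with $\lambda_j\varepsilon\le\kappa^{-1/2}$. Then $J\ge c\log(1/\varepsilon)/L$. Choose one of these $j$ uniformly and independently of $\theta$, and set
$$f(x)=\frac{\kappa}{2\lambda_j^2}\bigl(\varphi_\theta(\lambda_jx)-1\bigr).$$
This function satisfies (1) with $H=\frac\kappa2H_\theta$ and $x_\star=\theta/\lambda_j$. It equals $\frac\kappa2\|x\|^2$ outside $V_\theta/\lambda_j$, and every correct output lies in that set.

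For a fixed $x$, the point $\lambda_jx$ satisfies (15) for at most one $j$. By (16) and the reference-function argument in Theorem 2, an algorithm with budget $N$ succeeds with probability at most $2(N+1)J^{-1}(\kappa-2)^{-(n-1)/2}$. ∎

For $\kappa\ge4$ we have $\kappa-2>\Lambda^2$. Proposition 4 thus shows that, without knowledge of $f_\star$, the upper bound of Theorem 3 fails by a factor exponential in $n$ as $\varepsilon\to0$.

## 5 Conclusions

We determined the exponential factor in the evaluation complexity of minimizing a function between two concentric quadratics. It is $((\kappa+1)/(2\sqrt\kappa))^n$ for scalar envelopes and $\kappa^{n/2}$ for rotated envelopes. Knowing the frame raises the curvature gap that can be handled with polynomially many evaluations from order $\log n/n$ to order $\sqrt{\log n/n}$. With a known optimal value, the additional exponential cost of an unknown frame does not grow with the required accuracy.

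These results concern objectives with a globally valid envelope pair, and are not convergence statements about the QULES iteration itself. Algorithm 1 is economical in evaluations, but we have not given an efficient way to select its balls. For diagonal envelopes the polynomial threshold is settled, while the exact exponential base remains open between $\Lambda(\kappa)$ and $\min\{\Lambda(\kappa^2),\sqrt\kappa\}$.
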